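\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ep}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Po}{\operatorname{Po}}

\begin{document}
\title{Match lengths and the von Neumann entropy of ideal\\ quantum gases without a cut-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Johnson and Suhov showed that Grassberger's match-length statistic recovers the von Neumann entropy of an ideal Bose or Fermi gas in a $d$-dimensional cube of side $L$, using a momentum window of side $o(L\log L)$. For continuous dispersion laws satisfying a logarithmic growth condition, we remove the cut-off in the positive orthant, and show that a centred window of radius $M\gg L$ gives the entropy if and only if $\log M=o(L^d/\log L)$. When the fugacity is $L^{-\alpha}$, $0<\alpha<d$, the statistic recovers an explicit fraction of the entropy, in general less than one. We also treat arbitrary one-particle spectra listed in increasing order, assuming that the entropy $S$ diverges and that the particles lie in the first $\exp(o(S/\log S))$ levels. The fraction recovered is then an average of a sawtooth function, up to an ambiguity at its jumps.
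\end{abstract}

\section{Introduction and basic facts}

A classical source reveals its entropy through repetitions. In a stationary ergodic string of length $n$ and entropy rate $h>0$, a typical substring must have about $(\log n)/h$ letters before it occurs only once. This fact underlies Lempel--Ziv coding, and Grassberger \cite{G} turned it into an entropy estimator which needs no knowledge of the source.

Johnson and Suhov \cite{JS1} proposed the Gibbs ensemble of an ideal gas as a quantum source to which this estimator can be applied. Consider a one-particle Hamiltonian with eigenvalues $\gamma_u$, indexed by a countable set $\mathcal N$ of modes. Take $\beta>0$ and $\mu$ such that $\sum_ue^{-\beta\gamma_u}<\infty$ and, for bosons, $\gamma_u+\mu>0$ for all $u$. Measuring the occupation numbers in the grand canonical state gives an array $K=(K_u)$ of independent random variables, with
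\[
\pr(K_u=k)\ \propto\ e^{-\beta(\gamma_u+\mu)k}.
\]
Here $k\in\{0,1,2,\dots\}$ for bosons and $k\in\{0,1\}$ for fermions. With this sign convention the fugacity is $z=e^{-\beta\mu}$. If $E_u$ is the Shannon entropy of $K_u$, the von Neumann entropy of the state is $S=\sum_uE_u$. We write $S(W)=\sum_{u\in W}E_u$.

In \cite{JS1}, $\mathcal N=\Z^d$, the parameters $\beta,\mu$ are fixed, and $\gamma_u$ is a continuous radial function of $u/L$. The main theorem there says that the match lengths in the window $\{1,\dots,\zeta L\}^d$, with $\zeta$ fixed, recover the entropy of the modes in that window as $L\to\infty$. A second theorem allows $\zeta=o(\log L)$, under a further condition on the dispersion law. The sequel \cite{JS2} treats Lempel--Ziv parsing for canonical lattice gases, and points out that the scaling form assumed for the spectrum is restrictive.

Two questions remain. Is the cut-off $\zeta$ needed? And for which other ideal gases do match lengths give the entropy? The difficulty in both is that most modes are almost deterministic, so that match lengths have no common scale.

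We answer the first question in Theorem \ref{thm:main}, under a logarithmic growth condition on the dispersion law. No cut-off is needed in the positive orthant, while centred windows have a sharp threshold at a nearly exponential size. Theorems \ref{thm:dilute} and \ref{thm:general} address the second question. They show that the answer depends on the ratio of $\log S$ to the entropy per excited mode. Theorem \ref{thm:general} assumes no dispersion law, only that $S\to\infty$ and a weak bound on the highest occupied level. It applies, for example, to a gas in the dilations of any bounded open set, with Dirichlet conditions and any uniformly bounded non-negative potential.

Section \ref{sec:prelim} collects facts about a single mode. In Section \ref{sec:main} we state the theorems and a general criterion from which they follow. The criterion is proved in Sections \ref{sec:low}--\ref{sec:mean} and applied in Sections \ref{sec:windows}--\ref{sec:general}.

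\section{Preliminary results}\label{sec:prelim}

We consider sequences of gases indexed by $L=1,2,\dots$, with $S$ finite and $S\to\infty$, and usually suppress $L$. We put $\lambda=\log S$ and assume $\lambda\ge1$. Logarithms are natural, $\N=\{1,2,\dots\}$, and $|\cdot|$ is the maximum norm on $\R^d$. Constants $C$ do not depend on $L$ and may change from line to line.

\begin{definition}
Random variables $X_L$ converge \emph{rapidly} to $x$ if $\pr(|X_L-x|>\epsilon)=O(S^{-k})$ for all $\epsilon,k>0$.
\end{definition}

When $S$ grows at least like a power of $L$, this implies almost sure convergence, however the ensembles for different $L$ are coupled.

\begin{definition}
The \emph{ground value} of mode $u$ is $1$ for a fermionic mode with $\gamma_u+\mu<0$, and $0$ otherwise. The mode is \emph{excited} if $K_u$ differs from its ground value, and $q_u$ is the probability of this. Put
\[
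y_u=\log\frac{\pr(K_u\ne0)}{\pr(K_u=0)},\qquad
\sigma_u=\frac{E_u}{q_u},\qquad t_u=\frac{\lambda}{\sigma_u},\qquad
g_u=\min\Big(q_u,\frac{E_u}{\lambda}\Big)=\frac{q_u}{\max(1,t_u)}.
\]
\end{definition}

For either statistics, $y$ determines the law $\pi_y$ of a mode, so we can regard $q,E,\sigma,g$ as functions of $y$. Let $H_2$ be the binary entropy function and $\chi(n)=(1+n)\log(1+n)-n\log n$, which is increasing and concave with $\chi(0)=0$. For fermions, $q=1/(1+e^{|y|})$ and $E=H_2(q)$. For bosons, $q=1/(1+e^{-y})$, the mean is $e^y$, and $E=H_2(q)/(1-q)=\chi(e^y)$. In both cases $E$ and $g$ increase with $q$. Write $\iota_y(k)=-\log\pi_y(k)$.

\begin{lemma}\label{lem:mode}
For either statistics:
\begin{enumerate}
\item[(a)] $|y|+1\le\sigma\le|y|+3$, and $g\ge q/\lambda\ge e^{-\sigma}/\lambda$;
\item[(b)] the variance of $\iota_y$ under $\pi_y$ is at most $E\sigma$;
\item[(c)] the logarithms of $q$, $E$, $g$ and each $\iota_y(k)$ are $2$-Lipschitz functions of $y$.
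\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $q\le1/2$, we have $H_2(q)/q-|y|=-q^{-1}\log(1-q)\in[1,2\log2]$. The bosonic $\sigma$ exceeds $H_2(q)/q$ by $H_2(q)/(1-q)\le2\log2$. It is unchanged when $q$ is replaced by $1-q$, as is $|y|$. The bounds on $g$ follow from $\sigma\ge1$ and $E\ge-q\log q$.

(b) The variance is $q(1-q)y^2$ for fermions and $q(\log q)^2/(1-q)^2$ for bosons. Each is at most $q\sigma^2$.

(c) Let $\ell(y)=\log(1+e^y)$. Both $\ell$ and $\log\ell$ are $1$-Lipschitz, since $0\le\ell'\le\min(1,\ell)$. For bosons $\iota_y(k)=\ell(y)+k\ell(-y)$ and $\log q=-\ell(-y)$. For fermions $\iota_y(k)=(1-k)\ell(y)+k\ell(-y)$ and $\log q=-\ell(|y|)$. Finally, $E$ is obtained by replacing $k$ and $1-k$ by their means, whose logarithms are $1$-Lipschitz.
\end{proof}

In particular $\sum_uq_u\le S$. By definition, also $\sum_ug_u\le S/\lambda$.

\section{Main results}\label{sec:main}

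From now on $\mathcal N$ is $\Z^d$ or $\N$; in the second case $d=1$.

\begin{definition}
Let $B_u(s)=u+\{0,\dots,s-1\}^d$. The \emph{word} $K_u(s)$ is the restriction of $K$ to $B_u(s)$, translated to the origin. For a non-random \emph{window} $W\subset\mathcal N$ and $u\in W$, define
\[
R_u=\inf\{s\ge1:K_u(s)\ne K_v(s)\text{ for all }v\in W\setminus\{u\}\},
\qquad G=\sum_{u\in W}R_u^{-d},
\]
where $\inf\emptyset=\infty$ and $\infty^{-d}=0$.
\end{definition}

Averages of the match lengths $R_u$ for stationary sources were studied by Shields \cite{Sh}, Kontoyiannis and Suhov \cite{KS}, Quas \cite{Q}, and Kontoyiannis, Algoet, Suhov and Wyner \cite{KASW}. The last two papers cover random fields and countable alphabets under Doeblin-type conditions. Gao, Kontoyiannis and Bienenstock \cite{GKB} consider averages of reciprocal match lengths for stationary ergodic strings over a finite alphabet, without such a condition. These results concern one fixed stationary law. For the Gibbs arrays considered here, the closest earlier results are Theorems 1 and 4 of \cite{JS1}.

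\begin{assumption}\label{ass:theta}
$\mathcal N=\Z^d$, $\beta$ is fixed, and $\gamma_u=\theta(u/L)$, where $\theta:\R^d\to[0,\infty)$ is continuous and $\liminf_{|p|\to\infty}\beta\theta(p)/\log|p|>d$.
\end{assumption}

\begin{assumption}\label{ass:mu}
The chemical potentials $\mu_L$ converge to $\mu\in\R$. For bosons $\mu_L>0$, and if $\mu=0$ we also require $\log\mu_L=o(L^d)$ and $\theta(p)\ge c_1\min(|p|,1)^{c_2}$ for some $c_1,c_2>0$.
\end{assumption}

The bosonic case $\mu=0$ allows Bose--Einstein condensation. For $\Gamma\subset\R^d$, the entropy per unit volume carried by momenta in $\Gamma$ is
\[
h^\Gamma=\int_\Gamma\Big(\mp\log(1\mp e^{-\xi(p)})+\frac{\xi(p)}{e^{\xi(p)}\mp1}\Big)dp,\qquad \xi(p)=\beta(\theta(p)+\mu),
\]
with the upper signs for bosons. We write $h=h^{\R^d}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:theta} and \ref{ass:mu} hold, and let $M=M_L\in\N$.
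\begin{enumerate}
\item[(a)] If $\log M=o(L^d/\log L)$, then for arbitrary windows $W\subset[-M,\infty)^d$,
\[
\frac{d\log L}{L^d}\,G-\frac{S(W)}{L^d}\longrightarrow0\quad\text{rapidly, and hence a.s.}
\]
In particular, let $W=\N^d\cap[0,\zeta_LL]^d$, where $\zeta_L\to\zeta\in(0,\infty]$ at any speed and $\zeta_L=\infty$ is allowed. Then $d(\log L)G/L^d\to h^{[0,\zeta)^d}$ a.s.
\item[(b)] If $W=\Z^d\cap[-M,M]^d$, $M/L\to\infty$ and $(\log M)(\log L)/L^d\to c\in[0,\infty]$, then
\[
\frac{d\log L}{L^d}\,G\longrightarrow h+d^2c\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $W\subset[-\zeta L,\zeta L]^d$ with $\zeta$ fixed, the growth condition on $\theta$ can be dropped. Indeed, altering $\theta$ outside $[-\zeta-1,\zeta+1]^d$ affects only match lengths exceeding $L$, and so changes $G$ by $O(1)$. Thus (a) covers the setting of \cite[Theorem 1]{JS1}. The normalising factor printed there is $\log L/(\zeta L)^d$. It agrees with ours when $d=\zeta=1$, the case proved there in detail, and should in general read $d\log L/L^d$. For increasing radial $\theta$, our growth condition is weaker than the hypothesis of \cite{JS1} that $h$ be finite for every $\beta$.
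\end{remark}

The statistic $G\log G$ estimates the entropy without using $L$. Indeed, with $0\log0=0$,
\begin{equation}\label{eq:self}
\frac{G\log G}{S}=X\Big(1-\frac{\log\lambda}{\lambda}\Big)+\frac{X\log X}{\lambda},\qquad X=\frac{\lambda G}{S},
\end{equation}
which is $X+o(1)$ uniformly for bounded $X$. To describe its limits, define the sawtooth functions
\[
\phi_+(t)=\frac{t}{\lceil t\rceil},\qquad\phi_-(t)=\frac{t}{\lfloor t\rfloor+1},\qquad\phi_\pm(0)=0,\quad\phi_\pm(\infty)=1 .
\]
They differ only on $\N$.

\begin{theorem}\label{thm:dilute}
Let Assumption \ref{ass:theta} hold and let $W=\N^d$. Suppose that the fugacity $z=z_L$ tends to $0$, with $\log(1/z)/\log L\to\alpha\in[0,d)$. Put $t=d/\alpha-1\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If $t\notin\N$, then $G\log G/S(W)\to\phi_+(t)$ rapidly.
\item[(b)] If $t=m-1\in\N$ and $L^dz^m\to\tau\in[0,\infty]$, then $G\log G/S(W)$ converges rapidly to
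\begin{equation}\label{eq:critical}
\frac{m-1}{m}+\frac{m-1}{m!\int f}\int_0^\infty x^{m-2}J(x)e^{-\tau J(x)}\,dx .
\end{equation}
Here $f=e^{-\beta\theta}$ and $J(x)=\int f^me^{-xf}$, the unmarked integrals being over $[0,\infty)^d$.
\end{enumerate}
Consequently $G\log G/S(W)\to1$ in probability if and only if either $\alpha=0$, or $m=d/\alpha$ is an integer and $L^dz^m\to0$.
\end{theorem}

For instance, when $d=3$ and $z=L^{-6/5}$, the statistic finds three quarters of the entropy.

We now drop the dispersion law, and read the occupation numbers as one infinite string in order of increasing energy. The energies, $\beta$ and $\mu$ may all depend on $L$ in any way.

\begin{assumption}\label{ass:order}
$\mathcal N=W=\N$ and $\gamma_1\le\gamma_2\le\cdots$. There are integers $D=D_L$ such that $\log D=o(S/\log S)$ and $\sum_{u>D}\pr(K_u\ne0)\to0$.
\end{assumption}

Let $\nu_L=S^{-1}\sum_uE_u\delta_{t_u}$. These are probability measures on the compact space $[0,\infty]$, so every subsequence has a weakly convergent subsequence.

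\begin{theorem}\label{thm:general}
Suppose that $S\to\infty$, that Assumption \ref{ass:order} holds, and that $\nu_L\to\nu$ weakly. Then for each $\epsilon>0$, with probability tending to one,
\[
\int\phi_-\,d\nu-\epsilon\ \le\ \frac{G\log G}{S}\ \le\ \int\phi_+\,d\nu+\epsilon .
\]
If $\nu(\N)=0$, the ratio therefore converges in probability to $\int\phi_+\,d\nu$. It converges to $1$ if $\nu=\delta_\infty$, and only if $\nu(\N\cup\{\infty\})=1$.
\end{theorem}

When $\nu$ charges $\N$ we prove only the two bounds. In that case $\nu$ alone does not determine the limit, as Theorem \ref{thm:dilute}(b) shows for $d=1$ and $\theta(p)=p^2$.

\begin{corollary}\label{cor:trace}
Fix $\beta$ and $\mu$, with $\mu>0$ for bosons. Let $H_L\ge0$ be one-particle Hamiltonians with eigenvalues $\gamma_1\le\gamma_2\le\cdots$, and take $W=\N$. If
\[
\log\tr e^{-\beta H_L/2}\sim\log\tr e^{-\beta H_L}\to\infty,
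\]
both traces being finite, then $G\log G/S\to1$ rapidly.
\end{corollary}

For example, let $\Lambda\subset\R^n$ be any non-empty bounded open set. Let $H_L$ be minus the Dirichlet Laplacian on $L\Lambda$, plus any potential with values in $[0,C]$. By the min-max principle, applied to an inscribed and a circumscribed cube, both traces are of order $L^n$. Hence $G\log G/S\to1$ a.s.

\begin{remark}
Suppose that the total particle number $N$ has an integer mean $n\le S^C$. Then every statement of rapid convergence above also holds in the canonical ensemble with $n$ particles, with $S$ and $S(W)$ still denoting grand canonical entropies. To see this, note that the law of $N$ is log-concave, since convolution preserves log-concavity \cite{H}. Its entropy is at most $\chi(n)$. Jensen's inequality gives $\log\pr(N=n)\ge-\chi(n)\ge-1-\log(n+1)$, so conditioning on $N=n$ costs only a power of $S$.
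\end{remark}

The three theorems rest on one criterion. Let $\bar g_u(s)$ be the maximum of $g(y)$ over the smallest interval containing $\{y_v:v\in B_u(s)\}$, and put
\[
g_u^*=\sup_{s\ge1}\min\big(\bar g_u(s),s^{-d}\big)\in[g_u,1].
\]

\begin{definition}
A sequence of sets $U\subset W$ is \emph{regular} if $\sup_{u\in U}|y_u|=O(\lambda)$ and, for every fixed $A$,
\[
\sup\{|y_v-y_u|:\ u\in U,\ v\in B_u(s),\ s^dg_u\le A\}\longrightarrow0 .
\]
If $d\ge2$ we also require $y_u\le C$ on $U$.
\end{definition}

For a finite set $F\subset W$, write
\[
G_F=\sum_{u\in F}R_u^{-d},\qquad
\Sigma(b)=\sum_{u\in F}\frac{q_u}{\lceil bt_u\rceil}=\frac1{b\lambda}\sum_{u\in F}E_u\,\phi_+(bt_u).
\]
The match lengths in $G_F$ are still computed relative to $W$.

\begin{proposition}\label{prop:crit}
Suppose that:
\begin{enumerate}
\item[(H1)] $\log(1+|F|)=o(S/\lambda)$;
\item[(H2)] for every $s$, the array of ground values contains at most $CSs^d$ different words of side $s$;
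\item[(H3)] for every $\eta>0$ there are regular sets $U\subset F$ with $\sum_{u\in F\setminus U}g_u^*\le\eta S/\lambda$ for large $L$.
\end{enumerate}
Then for every $\epsilon\in(0,1/2)$,
\begin{equation}\label{eq:mean}
\Sigma(1+\epsilon)-o(S/\lambda)\le\ep G_F\le\Sigma(1-\epsilon)+o(S/\lambda).
\end{equation}
Moreover $\lambda(G_F-\ep G_F)/S\to0$ in probability, and rapidly if $\log(1+|F|)=O(\lambda)$.
\end{proposition}

The proof uses two lower bounds and one upper bound on match lengths. Let $I_u(s)=\sum_{v\in B_u(s)}\iota_{y_v}(K_v)$ be the information in the word $K_u(s)$. For a fixed $A\ge4$, let
\[
\mathcal S_u=\{s\in\N:1/A\le s^dg_u\le A\}.
\]
If $U$ is regular, Lemma \ref{lem:mode}(a) shows that
\begin{equation}\label{eq:poly}
\log s^d=O(\lambda)\quad\text{uniformly in }u\in U,\ s\in\mathcal S_u .
\end{equation}

\begin{lemma}\label{lem:unif}
For every gas, every finite $X\subset W$ and every $s$,
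\[
\sum_{u\in X}\pr(R_u\le s)\le\min\big(|X|,\,2\sqrt S+4s^d\big)+64\sum_{u\in X}\min(1,s^dg_u^*)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:low}
Let $U$ be regular and $\epsilon\in(0,1)$. For large $L$, every $s$ and every array,
\[
\#\{u\in U:\ s\in\mathcal S_u,\ R_u\le s,\ I_u(s)\le(1-\epsilon)\lambda+\log s^d\}\le s^dS^{1-\epsilon/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:upp}
Under (H2), for all $u\in W$, $s\ge1$ and $\rho>0$,
\[
\pr\big(R_u>s,\ e^{-I_u(s)}\le\rho\big)\le CSs^d\rho .
\]
\end{lemma}

The last two lemmas show that a word typically becomes unique when its information passes $\lambda+\log s^d$. Lemma \ref{lem:unif} needs no regularity, and is what allows us to remove the cut-off. In all proofs we write $V=s^d$.

\section{Proof of lower bounds}\label{sec:low}

Both proofs use the fact that the sites with $R_u\le s$ carry different words of side $s$. Counting such words is a standard device; see \cite{OW,Sh} and \cite[Lemma 4]{JS1}.

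\begin{proof}[Proof of Lemma \ref{lem:unif}]
Let $m\ge2$ be the least integer with $\binom{V+m}{m}>\sqrt S$. The entropy bound for binomial coefficients gives
\begin{equation}\label{eq:binom}
V\chi(m/V)\ge\log\binom{V+m}{m}>\lambda/2 .
\end{equation}
Call a word \emph{sparse} if it has fewer than $m$ particles or, for fermions, fewer than $m$ empty sites. There are at most $2\binom{V+m-1}{m-1}\le2\max(\sqrt S,V+1)$ sparse words. Hence at most $\min(|X|,2\sqrt S+4V)$ sites of $X$ have both $R_u\le s$ and a sparse word. It remains to show that
\[
\pr(K_u(s)\text{ is not sparse})\le64a^2\quad\text{whenever }a:=Vg_u^*<1/8 .
\]

For such $u$, the definition of $g_u^*$ gives $V\bar g_u(s)\le a$. In the interval defining $\bar g_u(s)$, take the point where $q$ is largest, and let $\bar q,\bar E$ be the values there. Thus $\bar g_u(s)=\min(\bar q,\bar E/\lambda)$.

For bosons, let $N$ be the number of particles in $B_u(s)$, and let $n=\bar q/(1-\bar q)$. For fermions, let $N$ count either particles or empty sites, whichever has the smaller mean, and let $n=\bar q$. In both cases $\ep N\le Vn$. (If a fermionic box contains both ground values, then $\bar q=1/2$.) Since $N$ is a sum of independent geometric or Bernoulli variables, $\ep N(N-1)\le2(\ep N)^2$. Therefore
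\begin{equation}\label{eq:second}
\pr(K_u(s)\text{ is not sparse})\le\pr(N\ge m)\le\frac{2(Vn)^2}{m(m-1)}\le4\Big(\frac{Vn}{m}\Big)^2 .
\end{equation}
Also $\chi(n)\le2\bar E$. For bosons $\chi(n)=\bar E$. For fermions, use $-q\log q\le H_2(q)$ and $(1+q)\log(1+q)\le q\log4\le H_2(q)$ on $[0,1/2]$.

If $\bar g_u(s)=\bar q$, then $\bar q\le1/8$ and $Vn\le2a$. Otherwise $V\bar E\le a\lambda$, and (\ref{eq:binom}) and the concavity of $\chi$ give
\[
\chi(n)\le2a\lambda/V\le4a\,\chi(m/V)\le\chi(4am/V).
\]
In either case $Vn/m\le4a$, and (\ref{eq:second}) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Group the sites being counted by the value $\hat y=\lfloor\lambda y_u\rfloor/\lambda$. There are $O(\lambda^2)$ groups. By regularity, $y_v-\hat y=o(1)$ uniformly for $v\in B_u(s)$. So by Lemma \ref{lem:mode}(c) and (\ref{eq:poly}),
\[
\sum_{v\in B_u(s)}\iota_{\hat y}(K_v)\le(1+o(1))I_u(s)\le(1-\epsilon+o(1))\lambda+\log V .
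\]
The words in one group are different, and each has probability at least $V^{-1}S^{-1+\epsilon-o(1)}$ under the same measure $\pi_{\hat y}^{\otimes V}$. The total count is therefore at most $O(\lambda^2)VS^{1-\epsilon+o(1)}$.
\end{proof}

\section{Proof of upper bound}\label{sec:upp}

A union bound over matching positions is not available, because $W$ may be infinite. We count candidate words instead.

\begin{proof}[Proof of Lemma \ref{lem:upp}]
Condition on the array outside $B=B_u(s)$. Suppose that $K_v(s)=K_u(s)$ with $v\ne u$. Then $K_n=K_{n+v-u}$ for all $n\in B$. Iterating this identity until we leave $B$ shows that $K_u(s)$ is determined by $v$ and the array outside $B$. Thus $R_u>s$ forces $K_u(s)$ into a list of words which depends only on the array outside $B$.

The positions $v$ whose boxes meet $B$ contribute at most $2^dV$ words to the list. Every other word on the list occurs in $K$. Such a word either occurs in the ground array or comes from a box containing an excited mode. The expected length of the list is therefore at most
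\[
2^dV+CSV+V\sum_vq_v\le C'SV .
\]
By independence, the conditioning does not change the law of $K_u(s)$. Now sum over the listed words whose probability is at most $\rho$.
\end{proof}

\section{Mean and fluctuations}\label{sec:mean}

Put $w_s=s^{-d}-(s+1)^{-d}$, so that $R_u^{-d}=\sum_sw_s\mathbf 1\{R_u\le s\}$. Since $w_s$ is the integral of $x^{-2}$ over $[s^d,(s+1)^d]$, we have $\sum_sw_s\Psi(s^d)\le\int_1^\infty\Psi(x)x^{-2}dx$ for increasing $\Psi\ge0$. In particular, for $D\ge1$ and $a,g\ge0$,
\begin{equation}\label{eq:weights}
\sum_sw_s\min(s^d,D)\le1+\log D,\qquad\sum_sw_s\min(s^dg,a)^2\le2ag .
\end{equation}

We first show that $G_F$ depends only weakly on each mode. The argument adapts the observation that one letter lies in at most $s$ substrings of length $s$, which underlies the sensitivity bound for substring complexity in \cite{AFI}.

\begin{lemma}\label{lem:conc}
Let $\mathcal A\subset F\times\N$ be non-random and $Y=\sum_{(u,s)\in\mathcal A}w_s\mathbf 1\{R_u\le s\}$. Let $D\ge1$ be such that either $|F|\le D$, or $s^d\le D$ throughout $\mathcal A$. With $\Delta=3(1+\log D)$,
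\[
\var Y\le\Delta^2S,\qquad
\pr(|Y-\ep Y|\ge r)\le2\exp\Big(-\frac{r^2}{2(\Delta^2S+\Delta r)}\Big).
\]
\end{lemma}

\begin{proof}
Changing one $K_v$ changes at most $s^d$ entries of the list $(K_u(s))_{u\in W}$. Changing one entry of a list affects the uniqueness of at most three entries: itself, one copy of its old value and one copy of its new value. By (\ref{eq:weights}), $Y$ changes by at most $\Delta$.

Reveal the modes one at a time. Given the past, the increment of the Doob martingale at mode $v$ is a function of $K_v$ with oscillation at most $\Delta$. Since $K_v$ takes its ground value with probability $1-q_v$, the conditional variance is at most $\Delta^2q_v$. These variances sum to at most $\Delta^2S$. Freedman's inequality \cite{F} says that a martingale with increments bounded by $\Delta$ and total conditional variance at most $b$ rises by $r$ with probability at most $\exp(-r^2/(2b+2\Delta r))$. Apply it to both signs, and use the convergence of the bounded martingale to $Y$.
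\end{proof}

The sawtooth comes from the following calculation for a single site. Define
\[
Q_u(b)=\sum_{s\in\mathcal S_u}w_s\,\pr\big(I_u(s)-\log s^d>b\lambda\big).
\]

\begin{lemma}\label{lem:local}
Let $U$ be regular and $1/2\le b_-<b<b_+\le2$. Uniformly in $u\in U$,
\[
\frac{q_u}{\lceil b_+t_u\rceil}-\Big(\frac5A+o(1)\Big)g_u\le Q_u(b)\le\frac{q_u}{\lceil b_-t_u\rceil}+o(g_u).
\]
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence $u=u_L\in U$. Regularity bounds $t_u$ away from zero, so we may pass to a subsequence along which $t_u\to t\in(0,\infty]$ and $q_u$ converges. Both $Q_u(c)$ and $q_u/\lceil ct_u\rceil$ decrease with $c$. It is therefore enough to prove
\begin{equation}\label{eq:local}
-\frac5A-o(1)\le\frac1{g_u}\Big(Q_u(c)-\frac{q_u}{\lceil ct_u\rceil}\Big)\le o(1)
\end{equation}
for each $c\in(1/2,2)$ with $ct\notin\N$. All estimates below are uniform in $s\in\mathcal S_u$. By Lemma \ref{lem:mode}(c), $q_v\sim q_u$ and $E_v\sim E_u$ throughout $B_u(s)$. If $t<\infty$, then $|y_u|\sim\sigma_u\sim\lambda/t$, so $q_u$ tends to $0$ or $1$. This leaves three cases.

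\emph{Case 1: $t=\infty$.} Here $g_u=E_u/\lambda\le1/t_u\to0$ and $\sigma_u=o(\lambda)$. Put $x=Vg_u\in[1/A,A]$. By Lemma \ref{lem:mode},
\[
\ep I_u(s)\sim x\lambda,\qquad\var I_u(s)=O(\lambda\sigma_u)=o(\lambda^2),\qquad\log V\le\log(A\lambda)+\sigma_u=o(\lambda).
\]
Hence $(I_u(s)-\log V)/\lambda-x\to0$ in probability. So $Q_u(c)/g_u$ is a Riemann sum converging to $\int_c^Ax^{-2}dx=1/c-1/A$. Since $q_u/(g_u\lceil ct_u\rceil)\to1/c$, we obtain (\ref{eq:local}).

In the other two cases put $j=\lceil ct\rceil$ and $T=\max(1,t)$. Then $j\ge T/2$, $g_u\sim q_u/T$, and $\lceil ct_u\rceil=j$ for large $L$.

\emph{Case 2: $t<\infty$ and $q_u\to0$.} Now $x=Vq_u$ stays in a compact subset of $(0,\infty)$, and $\log V\sim\lambda/t$. The number $N$ of excited modes in $B_u(s)$ is within $o(1)$ in total variation of a Poisson variable $\Po(x)$. With probability tending to one, no mode in the box holds more than one particle. The ground word has information $O(1)$, and each excited mode then adds $(1+o(1))\lambda/t$. Thus
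\[
\frac{I_u(s)-\log V}{\lambda}-\frac{N-1}{t}\to0\quad\text{in probability.}
\]
It follows that $Q_u(c)/q_u\to\int_{T/A}^{TA}\pr(\Po(x)>j)x^{-2}dx$. Over the whole half-line,
\begin{equation}\label{eq:poisson}
\int_0^\infty\pr(\Po(x)>j)\,\frac{dx}{x^2}=\sum_{k>j}\frac{(k-2)!}{k!}=\frac1j .
\end{equation}
Since $\pr(\Po(x)>j)\le x^2/j^2$, the omitted ranges contribute at most $T/(Aj^2)+1/(TA)\le5/(TA)$. This gives (\ref{eq:local}).

\emph{Case 3: $t<\infty$ and $q_u\to1$.} The particles are bosons and $y_u\to+\infty$, so $d=1$ by regularity. The sets $\mathcal S_u$ are bounded. We have $\iota_{y_v}(K_v)=\ell(y_v)+K_v\ell(-y_v)$, where the first term is asymptotic to $\lambda/t$ and the second has mean at most $1$. Hence $(I_u(s)-\log s)/\lambda\to s/t$ in probability. As $1/(Ag_u)<j$ for large $L$,
\[
Q_u(c)=\sum_{j\le s\le A/g_u}w_s+o(1).
\]
The sum lies between $1/j-g_u/A$ and $1/j$, which gives (\ref{eq:local}).
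\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
Fix $\eta$ and $A$, take $U$ from (H3), and put
\[
G^A=\sum_{u\in U}\sum_{s\in\mathcal S_u}w_s\mathbf 1\{R_u\le s\}\le G_F .
\]
For large $L$, regularity gives $g_u^*\le2g_u$ on $U$. Indeed $\bar g_u(s)\le2g_u$ when $s^dg_u\le1$, and $s^{-d}<g_u$ otherwise.

The terms of $G_F$ with $u\in U$ and $s^dg_u>A$ sum to at most $\sum_Ug_u/A$. For the other terms missing from $G^A$, apply Lemma \ref{lem:unif} at each $s$ to $X=(F\setminus U)\cup\{u\in U:s^dg_u<1/A\}$. By (\ref{eq:weights}), their expected sum is at most
\[
2\sqrt S+4\big(1+\log(1+|F|)\big)+128\sum_{F\setminus U}g_u^*+\frac{512}{A}\sum_Ug_u .
\]
By (H1) and (H3), therefore,
\begin{equation}\label{eq:trunc}
0\le\ep(G_F-G^A)\le\Big(128\eta+\frac{513}{A}+o(1)\Big)\frac S\lambda .
\end{equation}

Lemma \ref{lem:low}, with (\ref{eq:poly}) and (\ref{eq:weights}), gives
\[
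\ep G^A\le\sum_UQ_u(1-\epsilon/2)+O(\lambda S^{1-\epsilon/4}).
\]
Lemma \ref{lem:upp} with $\rho=s^{-d}S^{-1-\epsilon/2}$, and the bound $\sum_{s\in\mathcal S_u}w_s\le Ag_u$, give
\[
\ep G^A\ge\sum_UQ_u(1+\epsilon/2)-O(S^{1-\epsilon/2}).
\]
Now apply Lemma \ref{lem:local}. A site of $F\setminus U$ contributes at most $g_u\le g_u^*$ to $\Sigma(1+\epsilon)$, so
\[
\Sigma(1+\epsilon)-\Big(\eta+\frac5A+o(1)\Big)\frac S\lambda\le\ep G^A\le\Sigma(1-\epsilon)+o(S/\lambda).
\]
Combining this with (\ref{eq:trunc}), and letting $\eta\to0$ and $A\to\infty$ after $L\to\infty$, proves (\ref{eq:mean}).

By Lemma \ref{lem:conc} and (\ref{eq:poly}), $\var G^A=O(\lambda^2S)$. Together with (\ref{eq:trunc}), this gives $\ep|G_F-\ep G_F|=o(S/\lambda)$. If $\log(1+|F|)=O(\lambda)$, apply Lemma \ref{lem:conc} to $G_F$ itself. A deviation of $\epsilon S/\lambda$ then has probability at most $2\exp(-cS/\lambda^4)$ for some $c>0$, so the convergence is rapid.
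\end{proof}

\section{Unbounded windows}\label{sec:windows}

We prove Theorems \ref{thm:main} and \ref{thm:dilute}(a) together. In the setting of Theorem \ref{thm:main}, put $\alpha=0$ and $t=\infty$. In that of Theorem \ref{thm:dilute}, put $M=1$.

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:dilute}(a)]
\emph{Step 1: the entropy profile.} Let $E_L(p)$ be the entropy of a mode of energy $\theta(p)$. A mode with $\xi=\beta(\gamma+\mu_L)\ge1$ has entropy at most $C\xi e^{-\xi}$. If $\xi<1$, its entropy is at most $\log2$ for fermions and $C+\log(1/\xi)$ for bosons. Put
\[
\psi(r)=C\min(r^{-1/2},r^{-d-\kappa}),
\]
with $\kappa>0$ small and $C$ large. This function decreases, and $\psi(|p|)$ is integrable over $\R^d$.

In Theorem \ref{thm:main}, our assumptions give $E_L(p)\le\psi(|p|)$ for $p\ne0$, and $E_L(0)=o(L^d)$. Moreover $E_L$ converges to the integrand of $h$, locally uniformly away from $0$. By Riemann summation $S/L^d\to h\in(0,\infty)$. Likewise $S(W)/L^d$ tends to $h^{[0,\zeta)^d}$ and to $h$ for the cubes in parts (a) and (b) respectively.

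In Theorem \ref{thm:dilute}, we have $q\sim zf(p)$ and $\sigma=\log(1/z)+\beta\theta(p)+O(1)$, uniformly in $p$. Thus $E_L(p)/(z\log(1/z))$ is at most $\psi(|p|)$ and tends to $f(p)$ locally uniformly. Hence $S$ has the same order as
\begin{equation}\label{eq:Sdilute}
S(W)\sim L^dz\log(1/z)\int_{[0,\infty)^d}f .
\end{equation}

In both settings, after enlarging the constant in $\psi$,
\begin{equation}\label{eq:envelope}
S=L^{d-\alpha+o(1)},\qquad E_L(p)\le SL^{-d}\psi(|p|)\quad(p\ne0).
\end{equation}

\emph{Step 2: distant sites.} For $|u|\ge L$, we have $\pr(K_u\ne0)\le C(|u|/L)^{-d-\kappa}$. Given $k$, we can therefore choose $D=L^j$, with $j\ge2$ an integer, so that all particles lie in $[-D,D]^d$ except with probability $O(S^{-k})$. We work on this event, and put $F=W\cap[-D^2,D^2]^d$.

At most one site has $R_u<\infty$ with $K_u(R_u)$ identically zero, since of two such words the smaller would occur twice. For any other site with $|u|>D^2$ and $R_u<\infty$, the box $B_u(R_u)$ meets $[-D,D]^d$. All coordinates of $u$ are then at most $D$, so $|u|\le M$ and $R_u\ge|u|-D$. Counting these sites by $n=|u|$ gives
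\begin{equation}\label{eq:farupper}
0\le G-G_F\le1+\sum_{D^2<n\le M}\frac{(n+D+1)^d-(n+D)^d}{(n-D)^d}\le1+(d+o(1))\log M .
\end{equation}

In Theorem \ref{thm:main}(b) there is a matching lower bound. Except with probability exponentially small in $L^d$, the gas contains a particle. If all coordinates of $u$ are at most $-D$, then $B_u(|u|+D+1)$ contains the whole support of $K$. The word in this box is unique, since a finite non-empty set cannot contain a non-trivial translate of itself. Hence
\begin{equation}\label{eq:farlower}
G-G_F\ge\sum_{D^2<n\le M}\frac{(n-D+1)^d-(n-D)^d}{(n+D+1)^d}\ge(d-o(1))\log M-O(\log L).
\end{equation}

\emph{Step 3: the hypotheses of Proposition \ref{prop:crit}.} Clearly $\log(1+|F|)=O(\lambda)$. The ground array has $O(L^d)=O(S)$ non-zero entries in Theorem \ref{thm:main}, and none for large $L$ in Theorem \ref{thm:dilute}. This gives (H2).

For (H3), fix $r>1$ and let $U=\{u\in F:L/r\le|u|\le rL\}$. On $U$ we have $y_u\le C$, $|y_u|=O(\lambda)$ and $g_u\ge L^{-\alpha-o(1)}$. Since $\alpha<d$, the condition $s^dg_u\le A$ implies $s=o(L)$. As functions of $p=u/L$, the parameters $y$ are equicontinuous in $L$ on compact sets avoiding $0$. Thus $U$ is regular.

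Let $u\ne0$. If $s\le|u|/2$, the real cube spanned by $B_u(s)$ consists of points of norm at least $|u|/2$. By the intermediate value theorem and (\ref{eq:envelope}), $\bar g_u(s)\le SL^{-d}\psi(|u|/2L)/\lambda$. For larger $s$ we have $s^{-d}\le(2/|u|)^d$. Therefore
\[
g_u^*\le\frac{S}{\lambda L^d}\,\psi\Big(\frac{|u|}{2L}\Big)+\Big(\frac2{|u|}\Big)^d,\qquad g_0^*\le1 .
\]
The second term sums to $O(\log L)$ over $F\setminus\{0\}$. If $r$ is large, the first sums to at most $\eta S/(2\lambda)$ over the non-zero sites of $F\setminus U$. This proves (H3).

\emph{Step 4: conclusion.} On $U$ we have $\sigma_u=(\alpha+o(1))\log L$, so $t_u\to t$ uniformly. By Step 1, $\limsup_LS(W\setminus U)/S$ tends to $0$ as $r\to\infty$. If $t\notin\N$, then $\phi_+$ is continuous near $t$. Letting $\epsilon\to0$ in Proposition \ref{prop:crit}, we find that
\[
\frac{\lambda G_F-\phi_+(t)S(W)}{S}\to0\quad\text{rapidly.}
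\]
In Theorem \ref{thm:main}, $\phi_+(t)=1$ and $\lambda\sim d\log L$. Since $k$ was arbitrary, part (a) follows from (\ref{eq:farupper}), and part (b) from (\ref{eq:farupper}) and (\ref{eq:farlower}). Theorem \ref{thm:dilute}(a) follows from (\ref{eq:farupper}) and (\ref{eq:self}).
\end{proof}

\section{Critical dilution}\label{sec:critical}

At a jump of the sawtooth, a word with $m$ particles may have a bounded number of copies, and we need the distribution of that number. We use the Chen--Stein bound \cite[Theorem 1]{AGG} in the following form.

\emph{Let $\mathcal E_v$ be countably many events with $\Lambda=\sum_v\pr(\mathcal E_v)<\infty$. Suppose that each $\mathcal E_v$ is independent of the family of events with indices outside a set $\mathcal B_v\ni v$. Then the probability that none occurs differs from $e^{-\Lambda}$ by at most}
\[
\sum_v\sum_{v'\in\mathcal B_v}\pr(\mathcal E_v)\pr(\mathcal E_{v'})+\sum_v\sum_{v'\in\mathcal B_v\setminus\{v\}}\pr(\mathcal E_v\cap\mathcal E_{v'}).
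\]

\begin{proof}[Proof of Theorem \ref{thm:dilute}(b)]
Steps 1--3 above still apply, so it remains to find the asymptotics of $\ep G_F$. By (\ref{eq:Sdilute}),
\begin{equation}\label{eq:scale}
\frac{S(W)}{\lambda}\sim\frac{L^dz}{m-1}\int f .
\end{equation}
We compute $\ep G^A$, with $U$ as in Step 3. For $u\in U$ we have $g_u\sim zf(u/L)/(m-1)$. So for $s\in\mathcal S_u$, the number $x=Vz$ lies in a compact subset of $(0,\infty)$. The weights $w_s$ of all such $s$ sum to $O(z)$. The number $N$ of particles in $B_u(s)$ is asymptotically $\Po(xf(u/L))$, and multiple occupation of a site in the box has probability $o(1)$. These estimates, and those below, are uniform in $u$ and $s$.

There are $O(V^{m-1})=O(z^{1-m})=o(L^d)$ words with fewer than $m$ particles, and each is unique at no more than one site. They contribute $o(L^dz)$ to $G^A$. If $\tau=\infty$, the same is true of words with exactly $m$ particles.

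A word with more than $m$ particles has probability at most $z^{m+1}$. By Lemma \ref{lem:upp},
\[
\pr(R_u>s,\ N>m)=O(Sz^m)\le L^{-\alpha+o(1)}\to0 .
\]

Now let $\tau<\infty$. Fix a set $\Omega\subset B_0(s)$ of $m$ points, and let $\mathcal E_v$ be the event that $K_v(s)$ is the indicator of $\Omega$. For either statistics,
\[
\pr(\mathcal E_v)=\prod_{n\in B_v(s)}\pr(K_n=0)\prod_{n\in v+\Omega}zf(n/L).
\]
Since $s=o(L)$ and $f(p)\le C(1+|p|)^{-d-\kappa}$, Riemann summation gives, uniformly in $\Omega$,
\[
\sum_{v\in W}\pr(\mathcal E_v)=L^dz^m\big(J(x)+o(1)\big)=\tau J(x)+o(1).
\]
Given $\mathcal E_v$, the sites outside $v+\Omega$ are independent, and each is occupied with probability at most $z$. If $v'\ne v$, then $v'+\Omega$ contains at least one such site. It contains $m$ of them unless $v'-v\in\Omega-\Omega$. Let $\mathcal B_v$ be the set of $v'$ whose boxes meet $B_v(s)$. Then, as $m\ge2$,
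\[
\sum_{v'\in\mathcal B_v\setminus\{v\}}\pr(\mathcal E_{v'}\mid\mathcal E_v)\le m^2z+2^dVz^m\to0,\qquad
\sum_{v'\in\mathcal B_v}\pr(\mathcal E_{v'})\le2^dVz^m\to0 .
\]
So, given $\mathcal E_u$, an overlapping copy has probability $o(1)$. The events $\mathcal E_v$ with $v\in W\setminus\mathcal B_u$ are jointly independent of $\mathcal E_u$. Applying the Chen--Stein bound to them gives
\[
\pr(R_u\le s\mid\mathcal E_u)=e^{-\tau J(x)}+o(1).
\]

Combining the three ranges of $N$, for every $\tau\in[0,\infty]$ we obtain
\[
\frac{\ep G^A}{L^dz}\to\iint\Big(\pr(\Po(xf(p))>m)+e^{-\tau J(x)}\pr(\Po(xf(p))=m)\Big)\frac{dx}{x^2}\,dp .
\]
The integral is over $p\in[0,\infty)^d$ with $1/r\le|p|\le r$, and $x$ with $1/A\le xf(p)/(m-1)\le A$. Let $r,A\to\infty$. By (\ref{eq:trunc}), (\ref{eq:poisson}) and monotone convergence,
\[
\frac{\ep G_F}{L^dz}\to\frac1m\int f+\frac1{m!}\int_0^\infty x^{m-2}J(x)e^{-\tau J(x)}dx .
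\]
The limit (\ref{eq:critical}) now follows from (\ref{eq:scale}), the rapid concentration of $G_F$, (\ref{eq:farupper}) and (\ref{eq:self}).

Finally, $\int_0^\infty x^{m-2}J(x)dx=(m-2)!\int f$. Hence (\ref{eq:critical}) decreases strictly from $1$ at $\tau=0$ to $(m-1)/m$ at $\tau=\infty$. The last assertion of the theorem follows by passing to subsequences along which $L^dz^m$ converges.
\end{proof}

\section{Arbitrary spectra}\label{sec:general}

Under Assumption \ref{ass:order} we have $y_1\ge y_2\ge\cdots$. This monotonicity takes the place of the continuity of $\theta$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Take $F=\{1,\dots,D\}$, so that (H1) holds. With probability tending to one, all modes beyond $D$ are empty. They then have $R_u=\infty$, and $G=G_F$. The ground string is a possibly empty block of ones followed by zeros. It has at most $s+1$ words of length $s$, which gives (H2).

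To prove (H3), we first compare $g_u^*$ with $g_u$. For $a\in(0,1)$, the set $Y_a=\{y:g(y)>a\}$ is an open interval. Suppose that $g_u\le a<g_u^*$. Then $y_u\notin Y_a$, but $[y_{u+s-1},y_u]$ meets $Y_a$ for some $s<1/a$. Hence $y_u\ge\sup Y_a>y_{u+s-1}$. By monotonicity, at most $1/a$ sites $u$ have this property. Integrating over $a$,
\begin{equation}\label{eq:layer}
\sum_{u\in F}(g_u^*-g_u)\le\int_0^1\min(1/a,D)\,da=1+\log D .
\end{equation}

Given $\eta>0$, let $U$ consist of those $u\in F$ for which $|y_u|\le2\lambda/\eta$, and $y_v\ge y_u-1/\lambda$ whenever $u\le v\le u+\lambda/g_u$. These sets are regular. A site with $|y_u|>2\lambda/\eta$ has $g_u\le E_u/\sigma_u\le\eta E_u/(2\lambda)$. Such sites contribute at most $\eta S/(2\lambda)$ to $\sum g_u$.

Group the other sites of $F\setminus U$ by $\hat y=\lfloor\lambda y_u\rfloor/\lambda$. There are $O(\lambda^2)$ groups. Within a group, $g(\hat y)/2\le g_u\le2g(\hat y)$ for large $L$. Each member precedes the first index $n$ with $y_n<\hat y$ by at most $\lambda/g_u\le2\lambda/g(\hat y)$. So each group contributes at most $4\lambda$ to $\sum g_u$. With (\ref{eq:layer}),
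\[
\sum_{F\setminus U}g_u^*\le\frac{\eta S}{2\lambda}+O(\lambda^3)+1+\log D,
\]
which proves (H3).

Since $\sum_{u>D}q_u\le\sum_{u>D}\pr(K_u\ne0)\to0$, we have
\[
\frac{\lambda\Sigma(b)}S=\frac1b\int\phi_+(bt)\,d\nu_L(t)+o(1).
\]
On $[0,\infty]$, the function $\phi_+$ is upper semicontinuous, $\phi_-$ is lower semicontinuous, and $0\le\phi_-\le\phi_+\le1$. Hence all limit points of $\lambda\Sigma(b)/S$ lie between $b^{-1}\int\phi_-(bt)\,d\nu$ and $b^{-1}\int\phi_+(bt)\,d\nu$. The first expression tends to $\int\phi_-\,d\nu$ as $b\downarrow1$, because $\phi_-$ is right continuous. The second tends to $\int\phi_+\,d\nu$ as $b\uparrow1$, because $\phi_+$ is left continuous. Proposition \ref{prop:crit} and (\ref{eq:self}) give the stated bounds. The remaining assertions follow, since $\phi_+=1$ exactly on $\N\cup\{\infty\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trace}]
Write $Z=\tr e^{-\beta H_L}$ and $Z'=\tr e^{-\beta H_L/2}$. Uniformly in $u$ and $L$, both $q_u$ and $\pr(K_u\ne0)$ are of order $e^{-\beta\gamma_u}$, and $\sigma_u=\beta\gamma_u+O(1)$. Thus $E_u\le Ce^{-3\beta\gamma_u/4}$ and $Z/C\le S\le CZ'$. By hypothesis, $S\to\infty$ and $Z'=S^{1+o(1)}$.

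For fixed $T$, the modes with $t_u\le T$ have $\beta\gamma_u\ge\lambda/T-O(1)$. Their total entropy is at most $CZ'S^{-1/(4T)}=o(S)$. Hence $\nu_L\to\delta_\infty$.

Since the energies are ordered, $ue^{-\beta\gamma_u/2}\le Z'$, and so $\sum_{u>D}\pr(K_u\ne0)\le C(Z')^2/D$. Given $k$, take $D=\lceil S^{k+3}\rceil$. Then Assumption \ref{ass:order} holds, and $\pr(G\ne G_F)=O(S^{-k})$. The preceding proof gives $\lambda\ep G_F/S\to1$. As $\log D=O(\lambda)$, Proposition \ref{prop:crit} and (\ref{eq:self}) give rapid convergence.
\end{proof}

\begin{thebibliography}{K-A-S-W}

\bibitem[A-F-I]{AFI}
Akagi, T., Funakoshi, M. and Inenaga, S.: Sensitivity of string compressors and repetitiveness measures. arXiv:2107.08615 (2021)

\bibitem[A-G-G]{AGG}
Arratia, R., Goldstein, L. and Gordon, L.: Two moments suffice for Poisson approximations: the Chen--Stein method. Ann. Probab. \textbf{17}, 9--25 (1989)

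\bibitem[F]{F}
Freedman, D.A.: On tail probabilities for martingales. Ann. Probab. \textbf{3}, 100--118 (1975)

\bibitem[G-K-B]{GKB}
Gao, Y., Kontoyiannis, I. and Bienenstock, E.: Estimating the entropy of binary time series: methodology, some theory and a simulation study. Entropy \textbf{10}, 71--99 (2008)

\bibitem[G]{G}
Grassberger, P.: Estimating the information content of symbol sequences and efficient codes. IEEE Trans. Inform. Theory \textbf{35}, 669--675 (1989)

\bibitem[H]{H}
Hoggar, S.G.: Chromatic polynomials and logarithmic concavity. J. Combin. Theory Ser. B \textbf{16}, 248--254 (1974)

\bibitem[J-S1]{JS1}
Johnson, O. and Suhov, Y.: The von Neumann entropy and information rate for ideal quantum Gibbs ensembles. arXiv:math-ph/0109023 (2001)

\bibitem[J-S2]{JS2}
Johnson, O. and Suhov, Y.: The von Neumann entropy and information rate for integrable quantum Gibbs ensembles, 2. arXiv:math-ph/0305016 (2003)

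\bibitem[K-A-S-W]{KASW}
Kontoyiannis, I., Algoet, P.H., Suhov, Y.M. and Wyner, A.J.: Nonparametric entropy estimation for stationary processes and random fields, with applications to English text. IEEE Trans. Inform. Theory \textbf{44}, 1319--1327 (1998)

\bibitem[K-S]{KS}
Kontoyiannis, I. and Suhov, Y.: Prefixes and the entropy rate for long-range sources. In: Kelly, F.P. (ed.) \emph{Probability, Statistics and Optimisation}, pp. 89--98. Wiley, 1994

\bibitem[O-W]{OW}
Ornstein, D.S. and Weiss, B.: Entropy and data compression schemes. IEEE Trans. Inform. Theory \textbf{39}, 78--83 (1993)

\bibitem[Q]{Q}
Quas, A.N.: An entropy estimator for a class of infinite alphabet processes. Theory Probab. Appl. \textbf{43}, 496--507 (1999)

\bibitem[Sh]{Sh}
Shields, P.C.: Entropy and prefixes. Ann. Probab. \textbf{20}, 403--409 (1992)

\end{thebibliography}
\end{document}
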